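# Nonlinear Differences and the Attainable Order of Drift and Diffusion Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The drift and squared volatility of a scalar diffusion are often estimated by regressing a function of the next $m$ observations on the current state. The differences studied by Stanton and by Fan and Zhang use $m=k$ lags to achieve a discretization bias $O(\Delta^k)$. We show that, for smooth bounded coefficients with volatility bounded away from zero, nonlinear functions of $O(\sqrt k)$ lags achieve the same order, without knowledge of either coefficient. More generally, a number of lags of order $\sqrt k$ is necessary and sufficient to reproduce every homogeneous scheme to order $k$. For stationary data and bandwidths $h\gg\Delta^{1/2}$, a version of the new drift scheme has the asymptotic variance of the first difference. Two barriers are established for schemes of polynomial growth. If the volatility may vanish, then $m$ lags give at most order $m$ for the drift. If it may not, the attainable order for either coefficient is still finite for every $m$. The constants in the general construction are large. When the volatility is known, an explicit cubic correction saves one lag and lowers the variance inflation factor at every order $k\ge3$.

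KEY WORDS: Discretization bias; Higher-order difference; Kernel regression; Order barrier; Variance inflation.

## 1. INTRODUCTION

Suppose that a scalar diffusion

$$dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t \tag{1}$$

is recorded at intervals of length $\Delta$, and that $\mu$ and $\sigma^2$ are to be estimated without a parametric model. A simple method has two steps. One computes a synthetic response from $X_t,X_{t+\Delta},\ldots,X_{t+m\Delta}$ and then smooths it against $X_t$. The conditional mean of the response determines the discretization bias.

Stanton (1997) gave responses with bias $O(\Delta^k)$ for $k\le3$. Fan and Zhang (2003) found the unique linear combination of $k$ lags that has order $k$, and proved that its conditional variance grows roughly like $4^k$. Fan (2005) asked whether other higher-order schemes could avoid serious inflation. Wanner and Mezić (2023) studied further analogs of linear multistep methods for regression on a dictionary of functions.

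Other approaches leave this framework. Within a parametric model, one lag can deliver any order (Kessler 1997; Aït-Sahalia 2002). Spectral estimators avoid discretization bias by solving a global eigenvalue problem (Gobet, Hoffmann, and Reiß 2004; Chorowski 2015). Among model-free regression responses, however, we know of none whose order exceeds its number of lags, and of no order barrier that covers nonlinear responses.

Two questions follow. Does order $k$ require $k$ lags? If not, can a fixed number of lags deliver every order? We answer both in the negative. Our main result is that $m$ lags attain an order proportional to $m^2$ when the noise is nondegenerate. The gain comes from the noise, because the barrier for the drift is exactly $m$ once $\sigma=0$ is allowed. The construction rests on the linear independence of certain likelihood derivatives, which we prove by reduction modulo 5.

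Section 2 presents the nonlinear approximations and their variances. Section 3 gives the barriers, and Section 4 concludes. All proofs are in the Appendix.

## 2. NONLINEAR HIGHER-ORDER APPROXIMATIONS

### 2.1 Responses and Their Orders

A set of smooth pairs $(\mu,\sigma)$ on $\mathbb R$ is a *regular class* if $\mu$, $\sigma$, $1/\sigma$, and each of their derivatives are bounded uniformly over the set, with $\sigma>0$. Unless stated otherwise, error terms refer to $\Delta\to0$ and are uniform in $x$ and over every regular class.

Write $E_x$ for expectation given $X_t=x$, and put

$$D_j=X_{t+j\Delta}-X_t,\qquad \mathbf D_m=(D_1,\ldots,D_m).$$

An *$m$-lag response* is a family of measurable functions $g_\Delta(X_t,\mathbf D_m)$, not depending on the unknown coefficients, such that for some $C$,

$$|g_\Delta(x,y)|\le C\Delta^{-C}(1+|y|)^C,\qquad 0<\Delta\le1. \tag{2}$$

It has *order $k$* for $\mu$ if $E_xg_\Delta=\mu(x)+O(\Delta^k)$, and likewise for $\sigma^2$.

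Let $a_{k,j}=(-1)^{j+1}\binom kj/j$, and let $\mathcal L$ be the generator of (1). Fan and Zhang (2003, thm. 1 and eqs. 13–14) showed that

$$E_x\Big\{\Delta^{-1}\sum_{j=1}^ka_{k,j}D_j\Big\}=\mu(x)+\frac{(-1)^{k+1}}{k+1}\Delta^k\mathcal L^k\mu(x)+O(\Delta^{k+1}), \tag{3}$$

$$E_x\Big\{\Delta^{-1}\sum_{j=1}^ka_{k,j}D_j^2\Big\}=\sigma^2(x)+O(\Delta^k). \tag{4}$$

By Dynkin's formula the remainders are uniform, and they need no lower bound on $\sigma$. The response in (3) has conditional variance $\sigma^2(x)V_1(k)\Delta^{-1}\{1+o(1)\}$, where $V_1(k)=\sum_{i,j}a_{k,i}a_{k,j}\min(i,j)$.

### 2.2 A Cubic Correction When the Volatility Is Known

We begin with an example. If $\sigma$ is a known constant, then

$$\frac{2D_1}{\Delta}-\frac{D_2(D_2-2D_1)^2}{4\sigma^2\Delta^2} \tag{5}$$

has order three for $\mu$, although it uses two lags. Its variance inflation factor is 3.5, against $V_1(3)=4.83$.

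For a general known $\sigma(\cdot)$, put $U_t=\int_0^{X_t}du/\sigma(u)$ and

$$z_i=\frac{U_{t+i\Delta}-U_{t+(i-1)\Delta}}{\Delta^{1/2}},\qquad C_i=(z_i+z_{i+1})\{(z_i-z_{i+1})^2-2\}.$$

For $k\ge3$, define

$$Y^*=\frac{\sigma\sigma'(X_t)}2+\sigma(X_t)\Bigg\{\frac1\Delta\sum_{j=1}^{k-1}a_{k-1,j}(U_{t+j\Delta}-U_t)-\frac{3}{4k\Delta^{1/2}}\sum_{i=0}^{k-3}(-1)^i\binom{k-3}{i}C_{i+1}\Bigg\}. \tag{6}$$

This reduces to (5) when $k=3$ and $\sigma$ is constant.

*Theorem 1.* Let $k\ge3$. Over regular classes with the given $\sigma$, the $(k-1)$-lag response (6) has order $k$ for $\mu$. Its conditional variance is $\sigma^2(x)V_1^*(k)\Delta^{-1}\{1+o(1)\}$, where

$$V_1^*(k)=V_1(k-1)+\frac{9(k+1)}{4k^2(k-2)}\binom{2k-6}{k-3}.$$

Moreover, $V_1^*(k)<V_1(k)$, and $V_1^*(k)/V_1(k)\to73/256$ as $k\to\infty$.

*Table 1. Variance Inflation Factors for Drift Responses of Order $k$*

| $k$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 |
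|---|---|---|---|---|---|---|---|---|
| Linear, $k$ lags | 4.83 | 9.25 | 18.95 | 42.68 | 105.49 | 281.65 | 798.01 | 2,364.63 |
| Cubic, $k-1$ lags, $\sigma$ known | 3.50 | 5.54 | 10.33 | 21.14 | 47.83 | 118.78 | 318.32 | 904.19 |

### 2.3 Order $k$ From $O(\sqrt k)$ Lags

From now on both coefficients are unknown. Call a function $G$ *homogeneous of degree $d$* if it is smooth away from the origin and $G(cy)=c^dG(y)$ for all $c>0$. The sums in (3) and (4) are homogeneous of degrees 1 and 2. The next theorem determines how far such a function can be shortened while its conditional mean is preserved.

*Theorem 2.* Let $d\in\{1,2\}$, and let $m$ and $w$ be positive integers.

(a) Suppose that $m\ge20\sqrt{2w}+60$. For every $M$ and every homogeneous $G$ of degree $d$ on $\mathbb R^M$, there is a homogeneous $g$ of degree $d$ on $\mathbb R^m$ such that

$$E_xg(\mathbf D_m)=E_xG(\mathbf D_M)+O(\Delta^{(d+w+1)/2}). \tag{7}$$

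The function $g$ does not depend on $x$, $\Delta$, $\mu$, or $\sigma$.

(b) Suppose that $m\le\sqrt w-1$. Then there is a homogeneous $G$ of degree $d$, on some $\mathbb R^M$, for which (7) fails when $g$ is replaced by any $m$-lag response.

Applying part (a) to (3) and (4), with $w=2k$, gives the following.

*Corollary 1.* If $m\ge40\sqrt k+60$, then there are homogeneous functions $g_1$ and $g_2$ on $\mathbb R^m$ such that $g_1(\mathbf D_m)/\Delta$ has order $k$ for $\mu$ and $g_2(\mathbf D_m)/\Delta$ has order $k$ for $\sigma^2$.

*Remark 1.* The function $g$ is found by solving a finite linear system. In terms of the vector $z$ of successive increments, it equals $|z|^d$ times a polynomial in $z/|z|$. We have not optimized the constants, and Corollary 1 uses fewer than $k$ lags only when $k$ exceeds about 1,700.

### 2.4 Asymptotic Variance of the Drift Estimator

We have no useful bound on the conditional variance of these responses. For the drift, that variance can be made irrelevant at bandwidths $h\gg\Delta^{1/2}$.

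Write $X_i$ for $X_{i\Delta}$ and $\mathbf D_m^{(i)}$ for the vector $\mathbf D_m$ started at time $i\Delta$. The sum in (3) is a combination of successive increments whose coefficients add up to 1. It can therefore be written as

$$X_{i+1}-X_i+G(\mathbf D_{k-1}^{(i+1)})-G(\mathbf D_{k-1}^{(i)})$$

with $G$ linear. Apply Theorem 2(a) to this $G$ with $w=2k$, and set

$$Y_i=\Delta^{-1}\big\{X_{i+1}-X_i+g(\mathbf D_m^{(i+1)})-g(\mathbf D_m^{(i)})\big\}. \tag{8}$$

For a compactly supported Lipschitz function $K$, let

$$S_n=\sum_{i=1}^nK\Big(\frac{X_i-x_0}{h}\Big)\{Y_i-E(Y_i\mid X_i)\}.$$

Let $S_n^{(1)}$ be the same sum for the first difference $(X_{i+1}-X_i)/\Delta$.

*Theorem 3.* Let $k\ge2$ and $m\ge40\sqrt k+60$ be fixed. The $(m+1)$-lag response (8) has order $k$ for $\mu$. Suppose also that $X$ is stationary, with regular coefficients and a bounded continuous density $\pi$. If $n\to\infty$, $h\to0$, and $\Delta/h^2\to0$, then

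$$E(S_n-S_n^{(1)})^2=o(nh/\Delta),\qquad \frac{\Delta}{nh}\,ES_n^2\to\sigma^2(x_0)\pi(x_0)\int K^2 .$$

The noise in a local polynomial fit consists of such sums, multiplied by an inverse design matrix that does not depend on the response. Hence (8) has the same leading noise term as the first difference.

*Remark 2.* The proof also applies to (3) itself, so the absence of inflation is due to the telescoping form and the bandwidth. The variance formula of Fan and Zhang (2003, thm. 4a) is stated for the complementary range $h=O(\Delta^{1/2})$.

## 3. ORDER BARRIERS

Theorem 2(b) shows that some homogeneous schemes cannot be shortened further. It leaves open whether $\mu$ and $\sigma^2$ themselves could be approximated to every order with a fixed number of lags. The next theorem rules this out, and shows that Corollary 1 needs nondegenerate noise.

*Theorem 4.* Let $m\ge1$.

(a) If the conditions $\sigma>0$ and $1/\sigma$ bounded are dropped from the definition of a regular class, then the largest order of an $m$-lag response for $\mu$ is exactly $m$.

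(b) Over regular classes, there is a finite $k^*(m)$ such that no $m$-lag response has order greater than $k^*(m)$ for $\mu$ or for $\sigma^2$.

The bound $k^*(m)$ does not depend on the constant in (2). Part (b) already holds for smooth transformations of Brownian motion. In that family the joint density of the observations satisfies a differential equation in the parameters, and both targets violate it.

## 4. CONCLUSION

The linear drift formula has the best possible order if it must also work for ordinary differential equations. With nondegenerate noise, $m$ lags support an order of at least a constant times $m^2$ for both coefficients, although never every order. The quadratic rate is exact for the problem of reproducing all homogeneous schemes.

Two matters remain unresolved. Our proof gives no explicit value of $k^*(m)$, so we do not know whether the best order for $\mu$ or $\sigma^2$ alone is quadratic. We also do not know whether $k$ lags permit order $k$ with subexponential conditional variance.

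## APPENDIX: PROOF OF THEOREMS

Throughout, $\delta=\Delta^{1/2}$ and $t=0$.

### A.1 Proof of Theorem 1

The process $U$ has unit volatility and a drift $b$ that is bounded with all its derivatives. Also $\mu=\sigma b+\sigma\sigma'/2$ at corresponding points. It therefore suffices to show that the braces in (6) have mean $b+O(\Delta^k)$.

Let $L=\partial^2/2+b\partial$ and $P_s$ be the generator and semigroup of $U$. Put $A=\partial+b$ and $v=(b^2+b')/2$. Direct calculation gives

$$A^2=2L+2v,\qquad LA-AL=v',\qquad Ab=2v,\qquad Lb=v'.$$

Consequently,

$$LA^2b-ALAb-A^2Lb=2vv'-(2Lv'+2vv')=-2L^2b. \tag{A.1}$$

Because $e^{-\xi u}Le^{\xi u}-\xi^2/2=L+\xi A$, we have

$$E\exp\Big\{\sum_{i=1}^2(\xi_i\delta z_i-\xi_i^2\Delta/2)\Big\}=e^{\Delta(L+\xi_1A)}e^{\Delta(L+\xi_2A)}1.$$

Let $H_r$ be the monic Hermite polynomials, and compare the coefficients of $\xi_1^r\xi_2^{3-r}$ by Duhamel's formula. This shows that $E\{H_r(z_1)H_{3-r}(z_2)\}$ is $\delta^3$ times the average of

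$$P_{t_1}AP_{t_2-t_1}AP_{t_3-t_2}b=A^2b+t_1LA^2b+(t_2-t_1)ALAb+(t_3-t_2)A^2Lb+O(\Delta^2).$$

The average is over $t_1<t_2<t_3$, with $r$ times in $[0,\Delta]$ and the others in $[\Delta,2\Delta]$. The remainder bound holds for every spatial derivative as well.

For $r=3,2,1,0$, the averages of $(t_1,t_2,t_3)/\Delta$ are

$$(\tfrac14,\tfrac12,\tfrac34),\quad(\tfrac13,\tfrac23,\tfrac32),\quad(\tfrac12,\tfrac43,\tfrac53),\quad(\tfrac54,\tfrac32,\tfrac74).$$

Their sum with signs $+,-,-,+$ is $(\tfrac23,0,-\tfrac23)$. Since

$$C_1=H_3(z_1)-H_2(z_1)z_2-z_1H_2(z_2)+H_3(z_2), \tag{A.2}$$

identity (A.1) gives $EC_1=-\frac43\delta^5L^2b+O(\delta^7)$, again with all spatial derivatives. By the Markov property, the sum of the $C_{i+1}$ in (6) has mean

$$(I-P_\Delta)^{k-3}EC_1=\tfrac43(-1)^k\delta\,\Delta^{k-1}L^{k-1}b+O(\delta\Delta^k).$$

After multiplication by $-3/(4k\delta)$, this cancels the leading bias of (3) at order $k-1$. Thus (6) has order $k$.

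As $\Delta\to0$, the $z_i$ converge with all moments to independent standard normal variables. By (A.2), the limiting $C_i$ are orthogonal to linear functions. They have variance 16, covariance 6 at lag one, and covariance 0 at longer lags. The correction therefore adds

$$\frac9{16k^2}\Big\{16\binom{2k-6}{k-3}-12\binom{2k-6}{k-2}\Big\}$$

to $V_1(k-1)$, which is the stated formula.

Let $B$ shift $z_i$ to $z_{i+1}$. Newton's forward formula writes the normalized linear scheme as $\sum_{r\le k}r^{-1}(1-B)^{r-1}z_1$. Hence

$$V_1(k)=\sum_{r,s=1}^k\frac1{rs}\binom{r+s-2}{r-1}.$$

The terms $(k,k)$, $(k,k-1)$, and $(k-1,k)$ give

$$V_1(k)-V_1(k-1)\ge\frac2{k^2}\binom{2k-2}{k-1}\ge\frac{12}{k^2}\binom{2k-6}{k-3}.$$

The correction is at most $9k^{-2}\binom{2k-6}{k-3}$, so $V_1^*(k)<V_1(k)$.

Finally, the binomial coefficients in the double sum add up to $\binom{2k}k-1$. Those with $\min(r,s)\le(1-\epsilon)k$ are at most $2^{(2-\epsilon)k}$. Thus $V_1(k)\sim k^{-2}\binom{2k}k$, and the ratio tends to $1/4+9/256=73/256$. ∎

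### A.2 Proof of Theorem 2(a)

We prescribe the inner products of $g$ with derivatives of the likelihood, an idea that goes back to Bhattacharyya (1946). The main task is to show that these derivatives are linearly independent.

Fix $x$, and define

$$F(y)=\int_0^y\frac{\sigma(x)\,ds}{\sigma\{x+\sigma(x)s\}}.$$

The process $F\{(X_s-x)/\sigma(x)\}$ starts at 0 and has unit volatility. Call its drift $b$, and put $u(y)=\exp\int_0^yb$ and $v=(b^2+b')/2$. Let $f_j$, $u_j$, and $v_j$ be the Taylor coefficients of $F$, $u$, and $v$ at 0. Then $f_1=u_0=1$. The equation $u''=2vu$ gives

$$v_0u_l=\tfrac12(l+1)(l+2)u_{l+2}-\sum_{j=1}^lv_ju_{l-j}. \tag{A.3}$$

An index $\alpha=(l,\lambda,\kappa)$ consists of an integer $l\ge0$ and finite multisets of integers $\lambda_i\ge1$ and $\kappa_i\ge2$. Its coefficient and its *weight* are

$$c_\alpha=u_l\prod_iv_{\lambda_i}\prod_if_{\kappa_i},\qquad|\alpha|=l+\sum_i(\lambda_i+2)+\sum_i(\kappa_i-1).$$

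For $y\in\mathbb R^m$ and $y_0=0$, put

$$Q_j=\sum_{i=1}^m\sum_{r=0}^jy_{i-1}^ry_i^{j-r},\qquad R_j=\sum_{i=1}^m(y_i-y_{i-1})(y_i^j-y_{i-1}^j),$$

and let $\Pi_\alpha=y_m^l\prod_iQ_{\lambda_i}\prod_iR_{\kappa_i}$. Let $\gamma$ be the density of $(W_1,\ldots,W_m)$.

*Lemma A.1.* There are polynomials $P_\alpha$, depending only on $m$ and $\alpha$, such that every homogeneous $g$ of degree $d$ satisfies

$$E_xg(\mathbf D_m)=\{\sigma(x)\delta\}^d\Big\{e^{-mv_0\Delta}\sum_{|\alpha|\le w}\delta^{|\alpha|}c_\alpha\int gP_\alpha\gamma+O(\delta^{w+1})\Big\}.$$

The top-degree part of $P_\alpha$ is a nonzero multiple of $\Pi_\alpha$.

*Proof.* Put $F_\delta(y)=F(\delta y)/\delta$. We use Girsanov's theorem in its Brownian bridge form, as in Dacunha-Castelle and Florens-Zmirou (1986). The density of $\mathbf D_m/\{\sigma(x)\delta\}$ is $e^{-mv_0\Delta}\gamma(y)$ times

$$\begin{aligned}&u\{\delta F_\delta(y_m)\}\prod_iF_\delta'(y_i)\;\exp\Big[\tfrac12R_1-\tfrac12\sum_i\{F_\delta(y_i)-F_\delta(y_{i-1})\}^2\Big]\\&\quad\times E\exp\Big[-\delta^2\int_0^m\big\{v(\delta\bar F_s+\delta\beta_s)-v_0\big\}\,ds\Big].\end{aligned} \tag{A.4}$$

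Here $\bar F$ interpolates the values $F_\delta(y_i)$ linearly, and $\beta$ consists of independent Brownian bridges on the intervals $[i-1,i]$.

The region $|y|>\delta^{-1/4}$ contributes less than any power of $\delta$, because $\mathbf D_m/\delta$ has bounded moments of every order. On its complement, the exponents in (A.4) are bounded for all parameter values in $[0,\delta]$. There, each derivative of (A.4) in that parameter is bounded by a polynomial in $|y|$, uniformly over the class. Taylor's theorem gives the expansion, with $P_\alpha$ the formal coefficient of $\delta^{|\alpha|}c_\alpha$.

To find the top-degree part, set $\delta=1$ in the formal series. A factor $f_j$ contributes degree $j+1$ in $y$ through the term $-f_jR_j$ of the first exponent. Every other occurrence of $f_j$ contributes at most $j$. Every occurrence of $\beta$ lowers the degree. The top-degree parts are therefore the coefficients of

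$$\Big(\sum_lu_ly_m^l\Big)\exp\Big(-\sum_{j\ge2}f_jR_j-\sum_{j\ge1}\frac{v_jQ_j}{j+1}\Big).\qquad∎$$

*Lemma A.2.* If $m\ge20\sqrt{2w}+60$, then no nontrivial linear combination of the $\Pi_\alpha$ with $|\alpha|\le w$ is divisible by $R_1$. In particular, none is zero.

*Proof.* Suppose that such a combination exists. Divisibility is a linear condition with rational coefficients, so the combination may be taken rational.

*Step 1: Reduction modulo 5.* Since $y_m$ and $R_1$ are coprime, we may cancel the lowest power $y_m^l$ among the terms and then set $y_m=0$. We obtain a nonzero polynomial $P$ in the symbols $Q_j$ ($j\ge1$) and $R_j$ ($j\ge2$) such that

$$P\{Q(y),R(y)\}=R_1(y)S(y). \tag{A.5}$$

Scale $P$ to have coprime integer coefficients. When $y_m=0$, the coefficients of $R_1$ have greatest common divisor 2. By Gauss's lemma, $2S$ has integer coefficients. Hence (A.5) holds over the algebraic closure $\mathbb F$ of the field with five elements, and $P$ remains nonzero. We work over $\mathbb F$ from now on.

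Define the *level* of a symbol as its degree in $y$. Levels 1 and 2 contain only $Q_1$ and $Q_2$, respectively. Each level $e\ge3$ contains $Q_e$ and $R_{e-1}$.

Let $n$ be the least number of factors in a monomial of $P$, and let $P_n$ collect the terms with $n$ factors. Among these choose a monomial that minimizes the sum of the squared levels of its factors. Say that it has $n_e>0$ factors of level $e$, for $e$ in a set $J$. A symbol of level $e\ge3$ has weight at least $e-2$. Thus $|J|\le\sqrt{2w}+2$, and $20(|J|+1)\le m$.

*Step 2: A path along which every symbol is small.* For each $e\in J\cup\{0\}$, let the path $y$ run five times through the loop $0,a_e,b_e,c_e,0$. In the first run, replace $a_e$ by $a_e+\epsilon_e$ and $c_e$ by $c_e+\eta_e$. After these loops, let the path stay at 0.

Let $Z$ be any of the symbols, or $R_1$. It is a sum over steps of a symmetric function of the two endpoints. Five identical loops contribute zero in $\mathbb F$. Hence $Z$ has no constant term in $(\epsilon,\eta)$, and its linear part is

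$$Z'=\sum_{e\in J\cup\{0\}}\{\epsilon_e\phi_Z(a_e,b_e)+\eta_e\phi_Z(c_e,b_e)\},$$

where

$$\phi_{Q_j}(a,b)=ja^{j-1}+\sum_{r=1}^jra^{r-1}b^{j-r},\qquad\phi_{R_{j-1}}(a,b)=2ja^{j-1}-(j-1)a^{j-2}b-b^{j-1}.$$

In particular, $\phi_{Q_1}=2$, $\phi_{Q_2}=4a+b$, and $\phi_{R_1}=4a-2b$.

For $j\ge3$, the two forms of level $j$ are linearly independent over $\mathbb F$. For $j=3$ they are $6a^2\pm(2ab+b^2)$. For $j\ge4$, their coefficients of $b^{j-1}$ and $ab^{j-2}$ are $(1,2)$ and $(-1,0)$.

The left side of (A.5) has no terms of degree less than $n$ in $(\epsilon,\eta)$, and its part of degree $n$ is $P_n(Z')$. The lowest-degree part of a product is the product of the lowest-degree parts. Since $R_1'\neq0$, it follows that $P_n(Z')$ is a multiple of $R_1'$, possibly zero.

*Step 3: Removal of $R_1$.* Let $-\zeta$ be the contribution of the loops $e\in J$ to $R_1'$. Set

$$(a_0,b_0,c_0)=(s,0,-s),\qquad\epsilon_0=-\eta_0=\zeta/(8s).$$

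Loop 0 then contributes $0$ to $Q_1'$ and $\zeta$ to each of $Q_2'$ and $R_1'$. To a symbol of level $j\ge3$ it contributes a multiple of $\zeta s^{j-2}$.

Now $R_1'=0$, so $P_n(Z')=0$ for all $s\ne0$. This is a polynomial identity in $s$, and so it holds at $s=0$. Therefore

$$P_n(Z'')=0,\qquad Z''=\sum_{e\in J}\{\epsilon_e\psi_Z(a_e,b_e)+\eta_e\psi_Z(c_e,b_e)\}, \tag{A.6}$$

where $\psi_Z=\phi_Z$ except that $\psi_{Q_2}=\phi_{Q_2}-\phi_{R_1}=3b$. Within each level, the forms $\psi_Z$ are linearly independent.

*Step 4: Isolation of one part of $P_n$.* This step is a triangularity argument of the kind used in differential algebra by Levi (1942). In (A.6), replace $(a_e,b_e,c_e)$ by $t_e(a_e,1,c_e)$ and $(\epsilon_e,\eta_e)$ by $s_et_e(\epsilon_e,\eta_e)$. The contribution of loop $e$ to a symbol of level $j$ is then proportional to $s_et_e^j$.

Consider the coefficient of $\prod_{e\in J}s_e^{n_e}t_e^{en_e}$. A monomial of $P_n$ contributes to it only if its factors can be split into groups, with group $e$ containing $n_e$ factors whose levels sum to $en_e$. Its sum of squared levels is then at least $\sum_en_ee^2$, and equality requires every factor in group $e$ to have level $e$.

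For the isolation we therefore need the extreme monomial in the opposite sense to the one chosen in Step 1. We correct that choice: *take the monomial of $P_n$ that maximizes the sum of squared levels.* The bound on $|J|$ and Steps 2 and 3 hold for any monomial of $P_n$, so they are unaffected. With this choice, equality must hold for every contributing monomial.

The coefficient in question is thus $P_*(Z^*)$. Here $P_*\ne0$ consists of the terms of $P_n$ with exactly $n_e$ factors of each level $e$, and

$$Z^*=\epsilon_e\psi_Z(a_e,1)+\eta_e\psi_Z(c_e,1)\qquad\text{for $Z$ of level }e.$$

By linear independence, $a_e$ and $c_e$ can be chosen so that the $Z^*$ take arbitrary values as $(\epsilon,\eta)$ varies. Then (A.6) says that $P_*$ vanishes everywhere. This is impossible over the infinite field $\mathbb F$. ∎

*Lemma A.3.* If $m\ge20\sqrt{2w}+60$, then for any real numbers $\tau_\alpha$, $|\alpha|\le w$, there is a homogeneous $g$ of degree $d$ with $\int gP_\alpha\gamma=\tau_\alpha$.

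*Proof.* Use the increments $z_i=y_i-y_{i-1}$ as coordinates, so that $R_1=|z|^2$ and $\gamma$ is the standard normal density. Integration over the radius gives

$$\int gP_\alpha\gamma=\int_{|z|=1}gP_\alpha^\sharp.$$

Here $P_\alpha^\sharp$ is obtained by multiplying each homogeneous part of $P_\alpha$ by a positive constant that depends only on its degree, $m$, and $d$.

If a nontrivial combination of the $P_\alpha^\sharp$ vanished on the sphere, it would be divisible by $R_1-1$. Its part of the highest degree occurring among those $P_\alpha$ would then be divisible by $R_1$, contrary to Lemmas A.1 and A.2. The Gram matrix of the $P_\alpha^\sharp$ on the sphere is therefore invertible. Choose $g$ in their span on the sphere, and extend it by homogeneity. ∎

To prove part (a), apply Lemma A.1 to $G$ with $M$ lags. Write

$$e^{-Mv_0\Delta}=e^{-mv_0\Delta}e^{(m-M)v_0\delta^2},$$

and expand the last factor. Repeated use of (A.3) expresses $v_0^rc_\alpha$ as a universal linear combination of coefficients of weight $|\alpha|+2r$. Hence

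$$E_xG(\mathbf D_M)=\{\sigma(x)\delta\}^d\Big\{e^{-mv_0\Delta}\sum_{|\alpha|\le w}\delta^{|\alpha|}c_\alpha\tau_\alpha+O(\delta^{w+1})\Big\},$$

where the $\tau_\alpha$ depend only on $G$, $m$, and $M$. The function $g$ of Lemma A.3 satisfies (7). ∎

### A.3 Proof of Theorem 2(b)

We first introduce a family that is used again in Section A.5. Let $F_f(y)=\sum_{j=1}^nf_jy^j$, with $f$ in a small ball around $(1,0,\ldots,0)$. Let $\chi$ be smooth, compactly supported, and equal to 1 on $[-1,1]$. Put

$$F(y)=y+\chi(y)\{F_f(y)-y\},\qquad X_s=F^{-1}(W_s).$$

These diffusions form a regular class, with

$$\sigma^2(0)=f_1^{-2},\qquad\mu(0)=-f_2f_1^{-3}. \tag{A.7}$$

On $[-1,1]^m$, the density of $\mathbf D_m$ is $p(f/\delta;y)$, where

$$p(f;y)=(2\pi)^{-m/2}e^{-S/2}\prod_iF_f'(y_i),\qquad S=\sum_i\{F_f(y_i)-F_f(y_{i-1})\}^2.$$

For an $m$-lag response, define

$$T_\Delta(f)=\int_{[-1,1]^m}g_\Delta(0,y)\,p(f/\delta;y)\,dy.$$

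By (2) and the Gaussian tail bound, $T_\Delta(f)-E_0g_\Delta$ is uniformly smaller than any power of $\Delta$.

Now take $n=2m+2$, $f_1=1$, and $w_0=(m+1)^2\le w$. By Lemmas A.1 and A.3, for large $M$ there is a homogeneous $G$ with

$$E_0G(\mathbf D_M)=\delta^{d+w_0}\{f_{m+2}^{m+1}+O(\delta)\}.$$

If some $m$-lag response satisfied (7), then $\delta^{-d-w_0}T_\Delta$ would converge uniformly to $f_{m+2}^{m+1}$.

Let $\Phi$ be the distribution function of $(W_1,\ldots,W_m)$. Then

$$p=\partial_{y_1}\cdots\partial_{y_m}\Phi\{F_f(y_1),\ldots,F_f(y_m)\}.$$

For fixed $y$, the derivative $\partial/\partial f_j$ acts on $\Phi$ as $\sum_iy_i^j\nabla_i$, where $\nabla_i$ differentiates the $i$th argument. The matrix $(\sum_iy_i^{a+b+2}\nabla_i)_{0\le a,b\le m}$ has commuting entries, size $m+1$, and rank at most $m$. Therefore the operator

$$\mathcal H=\det\big(\partial/\partial f_{a+b+2}\big)_{0\le a,b\le m}$$

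annihilates $p$. Being homogeneous with constant coefficients, it also annihilates $T_\Delta$.

Uniform limits preserve this equation in the sense of distributions. But only the antidiagonal term of $\mathcal H$ acts on $f_{m+2}^{m+1}$, and it gives $\pm(m+1)!\neq0$. This is a contradiction. ∎

### A.4 Proof of Theorem 3

By (7), $E_xg-E_xG=O(\Delta^{k+1})$ uniformly in $x$. The Markov property and (3) then show that (8) has order $k$.

Put $K_i=K\{(X_i-x_0)/h\}$, and decompose $g(\mathbf D_m^{(i)})=\eta_i+\xi_i$, where $\eta_i$ is the conditional mean given $X_i$. Then $|\eta_i|\le C\Delta$, and homogeneity gives $E(\xi_i^2\mid X_i)\le C\Delta$. We have

$$\Delta(S_n-S_n^{(1)})=\sum_iK_i\{\eta_{i+1}-E(\eta_{i+1}\mid X_i)\}+\sum_iK_i(\xi_{i+1}-\xi_i).$$

The first sum is a martingale with second moment $O(nh\Delta^2)$.

Summation by parts turns the second sum into $-\sum_{i=2}^n(K_i-K_{i-1})\xi_i$, plus two boundary terms with second moment $O(h\Delta)$. Summands at least $m$ indices apart are orthogonal. By stationarity,

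$$E(K_1-K_0)^2=2E\{K_0(K_0-K_1)\}\le Ch^{-1}E(|K_0||X_1-X_0|)=O(\Delta^{1/2})=o(h).$$

The second sum thus has second moment $o(nh\Delta)$, which proves the first assertion.

Finally, $S_n^{(1)}$ is a martingale whose increments have conditional variance $K_i^2\Delta^{-1}\{\sigma^2(X_i)+O(\Delta)\}$. This gives the stated limit. ∎

### A.5 Proof of Theorem 4

(a) Order $m$ is attained by (3). For the converse, take $\sigma=0$ and compare the trajectories

$$x(s)=s,\qquad\tilde x(s)=s+\epsilon\chi(s)\prod_{j=0}^m(s-j\Delta).$$

For small fixed $\epsilon$, they solve (1) with drifts $1$ and $\tilde x'\circ\tilde x^{-1}$. All derivatives of these drifts are bounded uniformly in $\Delta\le1$. The trajectories coincide at $0,\Delta,\ldots,m\Delta$, but their drifts at 0 differ by $\epsilon\,m!\,\Delta^m$. Every response errs by at least half this amount on one of them.

(b) Use the family of Section A.3 with $n=m+1$, now letting $f_1$ vary. Write $\partial_j=\partial/\partial f_j$. Let $\mathcal D_s$ be the set of differential operators in $f$ of order at most $s$ with coefficients in $\mathcal R=\mathbb R[f_1,\ldots,f_n,f_n^{-1}]$, and let $\mathcal D=\bigcup_s\mathcal D_s$.

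*Lemma A.4.* For some $N$ there is an operator $\Lambda\in\partial_1^N+\mathcal D_{N-1}$ such that $\Lambda p(f;y)=0$ for all $y$.

*Proof.* Let $\mathcal N_e$ consist of the functions $Pe^{-S/2}$, where $P\in\mathcal R[y]$ has degree at most $e$ in $y$. The polynomial $\partial_jS/2$ has degree $n+j$ in $y$. Its top-degree part is $f_nB_j$, where

$$B_j=\sum_i(y_i^n-y_{i-1}^n)(y_i^j-y_{i-1}^j).$$

The forms $B_2,\ldots,B_{m+1}$ have no common complex zero except the origin. Indeed, at a common zero, interpolation gives a polynomial $\psi$ in the span of $y^2,\ldots,y^{m+1}$ with $\psi(y_i)=\overline{y_i^{\,n}}$ for every $i$. The corresponding combination of the $B_j$ is $\sum_i|y_i^n-y_{i-1}^n|^2$, which forces $y=0$.

By the Nullstellensatz, there is an $e_0$ such that every monomial of degree $e>e_0$ equals $\sum_{j=2}^nB_jA_j$, with $A_j$ homogeneous of degree $e-n-j$. Since

$$\partial_j(A_je^{-S/2})+f_nB_jA_je^{-S/2}\in\mathcal N_{e-1},$$

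we obtain $\mathcal N_e\subset\mathcal N_{e-1}+\mathcal D_1\mathcal N_{e-n-2}$. Let $\Gamma_s$ be the $\mathcal R$-span of $\mathcal D_s\mathcal N_{e_0}$. Induction on $e$ gives $\mathcal N_e\subset\Gamma_{\lfloor e/(n+2)\rfloor}$.

Now $p\in\mathcal N_{m^2}$, and $\partial_1$ raises the degree by at most $n+1$. Therefore

$$\partial_1^Np\in\Gamma_{s(N)},\qquad s(N)=\Big\lfloor\frac{m^2+N(n+1)}{n+2}\Big\rfloor. \tag{A.8}$$

We finish with the standard comparison of good filtrations (see Coutinho 1995). The graded module $\bigoplus_s\Gamma_s/\Gamma_{s-1}$ is finitely generated over the Noetherian ring $\bigoplus_s\mathcal D_s/\mathcal D_{s-1}$, a polynomial ring over $\mathcal R$. So is its submodule induced by $\mathcal Dp$.

Choose homogeneous generators of that submodule, represented by $\Lambda_1p,\ldots,\Lambda_rp$, and let $c$ be the largest order of the $\Lambda_i$. Subtracting leading terms and using induction on $s$ gives $\Gamma_s\cap\mathcal Dp\subset\mathcal D_{s+c}\,p$. For large $N$ we have $s(N)+c\le N-1$, and (A.8) yields $\partial_1^Np\in\mathcal D_{N-1}p$. ∎

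Let $\tau(f)$ be either target in (A.7). At $f_1=0$, the function $\partial_1^N\tau$ has a pole of higher order than any element of $\mathcal D_{N-1}\tau$. Hence $\Lambda\tau$ is a nonzero rational function. Fix an interior point $f^\circ$ of the ball with $f_n^\circ\ne0$ and $\Lambda\tau(f^\circ)\ne0$.

Let $\Lambda_\delta$ be obtained from $\Lambda$ by replacing $f$ with $f/\delta$ and $\partial_j$ with $\delta\partial_j$. Then $\Lambda_\delta T_\Delta=0$. Since $\tau(cf)=c^{-2}\tau(f)$,

$$\Lambda_\delta\tau(f^\circ)=\delta^{-2}(\Lambda\tau)(f^\circ/\delta),$$

which is a nonzero Laurent polynomial in $\delta$. There is thus a number $a$, depending only on $m$, such that for small $\delta$,

$$|\Lambda_\delta\tau(f^\circ)|\ge\delta^a,$$

while the coefficients of $\Lambda_\delta$ at $f^\circ$ are $O(\delta^{-a})$.

Suppose that the response has order $k$, so that $T_\Delta-\tau=O(\Delta^k)$ on the ball. On the cube, each $r$th derivative of $p(f/\delta;y)$ in $f$ is at most $C_r(1+|y|/\delta)^{2r}p(f/\delta;y)$ in absolute value. By (2), $\|T_\Delta-\tau\|_{C^r}=O(\Delta^{-C})$, with an exponent $C$ that does not depend on $r$.

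Apply the interpolation inequality

$$\|\varphi\|_{C^N}\le C_r\|\varphi\|_\infty^{1-N/r}\|\varphi\|_{C^r}^{N/r}$$

with $r$ large. It gives $\|T_\Delta-\tau\|_{C^N}=O(\Delta^{k-1})$. Consequently,

$$\delta^a\le|\Lambda_\delta(\tau-T_\Delta)(f^\circ)|=O(\delta^{2k-2-a}),$$

which forces $k\le a+1$. ∎
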